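# Identifiability and variable selection for finite mixture regression models from the marginal density

Claude

*Autonomous unpublished manuscript*

**Abstract** Marginal minimum-distance methods fit a finite mixture regression (FMR) model through the density of the response averaged over the $n$ design points. We determine when this density identifies the model. Let there be at most $J$ components, each involving at most $s\ge4$ of the $p>s$ covariates. For almost every design, the number of design points needed is of order $J+s\log 2J$, whatever the value of $p$. When $J\ge C_0s^3$ the thresholds are exact: the relevant variables are identified if and only if $n\ge J+s$, and the whole model if and only if $n\ge J+2s-3$. These values follow from a classification theorem. For models with up to a constant multiple of $n^2/s^3$ components, every failure of identifiability is generated by the transposition of bilinear forms. We also prove a stability inequality and deduce a breakdown bound.

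**Keywords** Finite mixture regression models · Identifiability · Variable selection · Minimum-distance methods · Unlabeled sensing

## 1 Introduction

Suppose that a real response $Y$, given covariates $\mathbf x\in\mathbb R^p$, follows the finite mixture regression (FMR) model

$$f_G(y\mid\mathbf x)=\sum_k\alpha_k\,g(y,\mathbf x^T\beta_k,\gamma_k),\qquad G=\sum_k\alpha_k\delta_{(\beta_k,\gamma_k)}. \tag{1}$$

Here the $\alpha_k$ are mixing proportions, the $\beta_k$ are sparse coefficient vectors and the $\gamma_k$ are dispersion parameters. Khalili and Chen (2007) selected variables in (1) by penalized likelihood. To gain robustness without multivariate density estimation, Tang and Karunamuni (2018) instead minimized a penalized Hellinger distance between a univariate density estimate and the *marginal density*

$$f_{G,n}(y)=\frac1n\sum_{i=1}^nf_G(y\mid x_i), \tag{2}$$

where $x_1,\dots,x_n$ are the design points.

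Such a distance cannot separate two models with the same marginal density. The population version of (2), which Tang and Karunamuni assume to be identifiable, fails to be so for exchangeable covariates; see Azadkia and Balabdaoui (2024) and Balabdaoui et al. (2025). The approach then rests on the identifiability of (2) itself. Tang and Karunamuni state that, at a given design, this is inherited from (1).

Averaging, however, creates an obstruction of its own. For a $p\times p$ matrix $A$, consider the equally weighted mixtures with a common dispersion and coefficient vectors

$$Ax_1,\dots,Ax_n\qquad\text{and}\qquad A^Tx_1,\dots,A^Tx_n. \tag{3}$$

Both produce the same $n^2$ linear predictors $x_i^TAx_j$, so they have the same marginal density. For example, let $x_1=(1,2)^T$ and $x_2=(3,5)^T$. The mixture with coefficients $(2,0)^T,(5,0)^T$ and the mixture with coefficients $(0,1)^T,(0,3)^T$ both give the predictors $2,5,6,15$, although they have no variable in common.

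Earlier work treats two neighboring problems. The first is the identifiability of the conditional model (1), which amounts to recovering a finitely supported measure from labeled projections (Rényi 1952; Heppes 1956; Hennig 2000). For a generic design, $J(p-1)+1$ points suffice for $J$ components, and order $p\log J$ points are necessary (Dym et al. 2025). For $p=2$, Matoušek et al. (2008) showed that $O(\log J\log\log J)$ generic projections determine any $J$ points. See Lester and Sørensen (2026) for recent work on this problem.

The second is the case $J=1$ of (2), known as unlabeled sensing. There $2p$ generic design points are necessary and sufficient (Unnikrishnan et al. 2018; Dokmanić 2019), and $2s$ suffice for $s$-sparse vectors (Peng and Tsakiris 2021). Each of these problems loses one label, either the component or the design point. In (2) both are lost, and we know of no earlier threshold for this case.

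We show that, over a wide range of $J$, transposition is the only obstruction to the identifiability of (2). This gives exact thresholds for variable selection and for identification of the full model. We also find the order of the latter threshold for every $J$. No result depends on $p$, so $p>n$ is allowed.

Section 2 states the thresholds and the classification, Sect. 3 treats contamination, and Sect. 4 discusses what remains open. Proofs are in the Appendix.

## 2 Identifiability and variable selection

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates, where $1\le s\le p$. Let $\mathcal G(J,s)$ be the class of mixing measures $G$ with at most $J$ atoms and $s$-sparse coefficient vectors. The *active set* of $G$ is the union of the supports of these vectors. We use two conditions.

**(C1)** The densities $g(\cdot,z,\gamma)$, for distinct pairs $(z,\gamma)$ with $z\in\mathbb R$, are linearly independent.

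**(C2)** The $np$ entries of the design matrix $X=(x_1,\dots,x_n)^T$ are algebraically independent over $\mathbb Q$.

Condition (C1) says that finite mixtures of $g$ are identifiable (Yakowitz and Spragins 1968), as they are for normal components. Condition (C2) holds almost surely whenever $X$ has a Lebesgue density.

We say that the marginal density *identifies the model* if $f_{G,n}=f_{G',n}$ implies $G=G'$ for all $G,G'\in\mathcal G(J,s)$. It *identifies the active set* if the same equality implies that $G$ and $G'$ have the same active set.

**Theorem 1** *There is an absolute constant $C_0$ such that the following holds under (C1) and (C2) whenever $J\ge C_0s^3$.*

(i) *For $p>s$, the marginal density identifies the active set if and only if $n\ge J+s$.*

(ii) *For $p\ge s\ge4$, it identifies the model if and only if $n\ge J+2s-3$.*

To describe the models that share a marginal density, put

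$$\bar G=\frac1n\sum_{i,k}\alpha_k\delta_{(x_i^T\beta_k,\gamma_k)},\qquad \Pi\mu=\sum_{i=1}^n\sum_u\mu(u)\,\delta_{x_i^Tu},$$

where $\mu$ is a finitely supported signed measure on the $s$-sparse vectors. Call $\mu$ a *relation* if $\Pi\mu=0$. Let $\mu_\gamma$ be the part of $G-G'$ with dispersion $\gamma$. By (C1), $f_{G,n}=f_{G',n}$ if and only if $\bar G=\bar G'$, that is, if and only if every $\mu_\gamma$ is a relation.

Call a real $p\times p$ matrix *admissible* if it has at most $s$ nonzero rows and at most $s$ nonzero columns. By (3), each admissible $A$ gives the relation

$$\mu_A=\sum_{j=1}^n\big(\delta_{Ax_j}-\delta_{A^Tx_j}\big).$$

Our main result is a converse.

**Theorem 2** *There is an absolute constant $c>0$ such that, under (C2), every relation with $N\le cn^2/s^3$ atoms is a linear combination of at most $0.6N/n$ relations $\mu_A$ with $A$ admissible.*

In particular, let $n\ge3s^3/c$. Two distinct models with a common dispersion, at most $1.5n$ components each and the same marginal density must differ by a multiple of a single pair (3).

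The next theorem covers all values of $J$.

**Theorem 3** *Let $p\ge s\ge2$ and $J\ge1$.*

(i) *Under (C1) and (C2), the marginal density identifies the model if $n>C_1(J+s\log2J)$, where $C_1$ is an absolute constant.*

(ii) *For every design, it fails to identify the model if*

$$n\le\max\{J+2s-4,\ (s-1)\lfloor\log 2J\rfloor\}.$$

*Remark 1* By Theorem 3(ii), no specially chosen design improves on Theorem 1(ii). The same bound shows that the formula $J+2s-3$ is false when $J$ is much smaller than $s\log J$ and $J\ge4$. Some lower bound on $J$ is therefore needed in Theorem 1(ii).

*Remark 2* Suppose that two distinct models have the same conditional density at every design point, and let $\mu_\gamma\ne0$ have $N$ atoms. For each $i$, these atoms contain at least $N/3$ disjoint pairs with equal predictors at $x_i$. Under (C2), Lemma 5 then gives $n=O(s\log2J)$. We claim no priority for this by-product. It shows that, for fixed $s$, passing from (1) to (2) raises the required number of design points from order $\log J$ to order $J$.

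## 3 Robustness properties

Above the threshold, averaging over the design nearly preserves distances between models. Write $\|\cdot\|$ for the total variation norm and $d(G,G')=\frac12\|G-G'\|$.

**Theorem 4** *Assume (C2) and put $\eta=C_1(J+s\log2J)/n$. For all $G,G'\in\mathcal G(J,s)$,*

$$(1-\eta)\,d(G,G')\le d(\bar G,\bar G')\le d(G,G').$$

*Remark 3* This gives a breakdown bound at the level of mixing measures. Let $\eta<1$. Suppose that the observed marginal has a mixing measure $P$ with $d(P,\bar G)\le\varepsilon$, and that $m$ recorded design points have been replaced by arbitrary vectors. Let $\hat G\in\mathcal G(J,s)$ fit $P$ in the distance $d$ at least as well as $G$ does, with both fits computed from the recorded design.

Replacing $m$ design points moves any $\bar G$ by at most $m/n$. The triangle inequality and Theorem 4 therefore give

$$d(\hat G,G)\le\frac{2(\varepsilon+m/n)}{1-\eta}.$$

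A component of weight $\alpha$ thus appears exactly in $\hat G$, with its support, whenever $\varepsilon+m/n<(1-\eta)\alpha/2$.

No procedure can guarantee this at $\varepsilon=\alpha/2$. If $G'$ is obtained by moving that component to an arbitrary position, then $P=(\bar G+\bar G')/2$ is within $\alpha/2$ of both $\bar G$ and $\bar G'$, so the position of the component is undetermined.

## 4 Concluding remarks

A single univariate density determines a sparse FMR model in any dimension once the design has order $J+s\log2J$ generic points. When the components are numerous, transposition accounts for all the ambiguity near the threshold, and the threshold is known exactly.

These results concern the exact marginal density, which can be estimated consistently when the design points are replicated. They do not give consistency from one noisy, unpaired response per design point. Already for $J=1$, that can require vanishing noise (Gong et al. 2026). Our constants are large and have not been optimized. The exact thresholds for $1<J<C_0s^3$ remain open, as does the case of a design with a constant column.

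## Appendix

By (C2), every square submatrix of $X$ is nonsingular. For a finite set $S$ of vectors, we call $(u,i)\in S\times[n]$ a *cell*, with *row* $i$ and *value* $x_i^Tu$. Counting transcendence degrees, as in the first lemma, follows the use of generic directions by Matoušek et al. (2008).

**Lemma 1** *Assume (C2).*

(a) *Let $F\subset\mathbb C$ be a field of transcendence degree $\tau$ over $\mathbb Q$, and let $u_1,\dots,u_d\in F^p$ be linearly independent. If the $nd$ numbers $x_i^Tu_l$ satisfy a homogeneous linear system over $F$ of rank $r$, then $r\le\tau$.*

(b) *Let $F$ be generated by the entries of the rows in $R\subset[n]$ and the coordinates of a finite set $T$ of $s$-sparse vectors. There is $B\subset[n]\setminus R$ with $|B|\le s|T|$ such that the entries of the rows outside $R\cup B$ are algebraically independent over $F$.*

*Proof* (a) The linear map $X\mapsto(x_i^Tu_l)$ is onto, so the entries of $X$ satisfy $r$ independent linear equations over $F$. Hence $np\le\tau+np-r$.

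(b) The entries of the rows outside $R$ have transcendence degree at least $(n-|R|)p-s|T|$ over $F$. Choose a transcendence basis among them, and let $B$ consist of the rows with an entry outside this basis. □

**Proof of Theorem 2** Put $\varepsilon=1/2000$ and $c=\varepsilon^5/32$. Let $\mu\ne0$ be a relation with support $S$, where $|S|=N\le cn^2/s^3$. We construct a combination $\nu$ of at most $0.525N/n$ admissible relations $\mu_A$ such that $\mu-\nu$ has at most $N/20$ atoms. Since $0.525+0.6/20<0.6$, induction on $N$ then proves the theorem.

*Step 1: partners.* Since $\Pi\mu=0$, every value is taken by at least two cells. So there is a permutation $\pi$ of the cells that preserves values and has no fixed point. For atoms $v\ne0$ and $u$, possibly equal,

$$\#\{j:\pi(v,j)\in\{u\}\times[n]\}\le4s. \tag{4}$$

To see this, apply Lemma 1(b) with $T=\{u,v\}$ and $R=\emptyset$. If $\pi(v,j)=(u,i)$ with $i,j\notin B$, then $x_j^Tv=x_i^Tu$ forces $(u,i)=(v,j)$, which is excluded. Hence $i\in B$ or $j\in B$. As $\pi$ is injective and $|B|\le2s$, (4) follows.

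A nonzero multiple of $\delta_0$ is not a relation, so there is an atom $v\neq0$, and (4) gives $N\ge n/(4s)$. With the upper bound on $N$, this yields $n\ge8s^2/\varepsilon^5$ and $N\ge2/\varepsilon^5$.

*Step 2: most atoms are constant or linear in one design point.* Put

$$q=\frac{\varepsilon^3n}{sN}\le4\varepsilon^3,\qquad m=\frac{\varepsilon qn}{2}=\frac{\varepsilon^4n^2}{2sN}\ge\frac{16s^2}{\varepsilon}.$$

Independently, place each nonzero atom in a set $T$ with probability $q$, and each row in a set $R$ with probability $\varepsilon$. For an atom $v\ne0$, let

$$Z_v=\#\{j\in R:\pi(v,j)\in T\times[n]\}.$$

By (4), $EZ_v\ge\varepsilon q(n-4s)\ge m$. Grouping the rows $j$ by the atom of $\pi(v,j)$ expresses $Z_v$ as a sum of independent variables with values in $[0,4s]$. Thus $\operatorname{Var}Z_v\le4sEZ_v$, and $P(Z_v<m/2)\le16s/m\le\varepsilon$.

By Markov's inequality, we can fix an outcome in which $|R|\le4\varepsilon n$, $|T|\le4\varepsilon^3n/s$, and $Z_v<m/2$ for at most $4\varepsilon N$ nonzero atoms. Take $F$ and $B$ from Lemma 1(b), and put $I=[n]\setminus(R\cup B)$. Then

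$$|I|\ge(1-5\varepsilon)n,\qquad |T\times B|\le s|T|^2\le32\varepsilon^2mN.$$

Since $\pi$ is a bijection, at most $128\varepsilon^2N\le\varepsilon N$ atoms have more than $m/4$ cells mapped into $T\times B$. So all but $6\varepsilon N$ atoms $v$ are nonzero and satisfy, for at least $m/4\ge s(s+1)$ distinct rows $j\in R$, an equation

$$x_j^Tv=x_i^Tu,\qquad u\in T,\quad i\in R\cup I. \tag{5}$$

Fix such an atom. The left sides of (5) lie in $F(v)$, which has transcendence degree at most $s$ over $F$. Right sides belonging to distinct rows $i\in I$ are algebraically independent over $F$. Therefore at most $s$ distinct rows $i\in I$ occur in (5).

It follows that either $s$ of the equations have $i\in R$, or $s$ of them have the same $i\in I$. Any $s$ of the equations can be solved over $F$ for the nonzero coordinates of $v$. In the first case $v\in F^p$. In the second, $v=Lx_i$ for a matrix $L$ over $F$.

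Call a nonzero atom *constant* if it lies in $F^p$, and *linear* if it equals $Lx_i$ with $L$ over $F$ and $i\in I$. Call all other atoms *exceptional*. We have shown that at most $6\varepsilon N$ atoms are exceptional.

*Step 3: the weights are nearly antisymmetric.* Call a cell *regular* if its atom is not exceptional and its row is in $I$. At most $11\varepsilon Nn$ cells are irregular. The values of regular cells are polynomials over $F$ in the entries of the rows in $I$, and two such values agree only if the polynomials agree.

A regular cell of a constant atom has as its value a nonzero linear form, which no other regular cell shares. Its image under $\pi$ is therefore irregular. So there are at most $11\varepsilon Nn/|I|\le12\varepsilon N$ constant atoms.

From now on $L$ ranges over the nonzero $p\times p$ matrices over $F$, and $i,j$ range over $I$. Distinct pairs $(L,j)$ give distinct vectors $Lx_j$. Call $(L,i,j)$ *bad* if

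$$\mu(Lx_j)+\mu(L^Tx_i)\ne0.$$

For $i\ne j$, the only possible regular cells with value $x_i^TLx_j$ are $(Lx_j,i)$ and $(L^Tx_i,j)$. Since $\Pi\mu=0$, a bad triple must share this value with an irregular cell. Each value arises from at most two triples with $i\neq j$. There are also at most $2N$ bad triples with $i=j$. The total number of bad triples is thus at most $23\varepsilon Nn$.

Choose $a,b\in I$ independently and uniformly, and define

$$c_L=\tfrac12\{\mu(Lx_a)-\mu(L^Tx_a)\}.$$

Then $c_{L^T}=-c_L$, and only finitely many $c_L$ are nonzero. Call $(L,j)$ a *mismatch* if $\mu(Lx_j)\ne c_L$. If none of $(L,a,j)$, $(L,b,j)$ and $(L,b,a)$ is bad, then $\mu(Lx_j)=-\mu(L^Tx_a)=\mu(Lx_a)$, so $(L,j)$ is not a mismatch. The expected number of mismatches is hence at most $3\cdot23\varepsilon Nn/|I|\le75\varepsilon N$. Fix $a$ for which this bound holds.

Suppose that $c_L\ne0$ and $L$ has more than $s$ nonzero rows. Then no $Lx_j$ is $s$-sparse, so all $|I|$ pairs $(L,j)$ are mismatches. Resetting $c_L=c_{L^T}=0$ removes these and creates at most $|I|$ others. We may therefore assume that $L$ is admissible whenever $c_L\ne0$.

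*Step 4: subtraction.* Let $k$ be the number of matrices with $c_L\ne0$. For each of them and each $j\in I$, either $Lx_j$ is an atom or $(L,j)$ is a mismatch. Thus $k|I|\le(1+75\varepsilon)N$, and $k\le1.05N/n$. By antisymmetry,

$$\nu=\sum_Lc_L\sum_{j=1}^n\delta_{Lx_j}$$

is a combination of $k/2$ relations $\mu_A$. Every atom of $\mu-\nu$ is an exceptional atom, a constant atom, the vector of a mismatch, or a vector $Lx_j$ with $c_L\ne0$ and $j\notin I$. Their number is at most

$$(6+12+75)\varepsilon N+5\varepsilon nk\le100\varepsilon N=N/20.\qquad\square$$

We next bound the cancellation within a single $\mu_A$. The analysis by cycles and eigenvalues is in the spirit of Unnikrishnan et al. (2018) and Dokmanić (2019).

**Lemma 2** *Assume (C2). Let $A\ne A^T$ be admissible, and let the negative part of $\mu_A$ have $n-D$ atoms. Then $D\le2s$. If $s\ge4$, then $D\le2s-4$. If $\operatorname{Im}A\ne\operatorname{Im}A^T$, then $D\le s-1$.*

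*Proof* Choose a largest partial injection $\sigma$ of $[n]$ with $Ax_j=A^Tx_{\sigma(j)}$. It splits $[n]$ into cycles and paths, some of which may be single points. The vectors $A^Tx_k$ at the starting points $k$ of the paths are exactly the negative atoms. So these starting points fall into $n-D$ classes, and the cycles have total length at most $D$.

If $u=Aw$ and $u'=A^Tw$, then $x_{\sigma(j)}^Tu=x_j^Tu'$, and $x_k^Tu$ is constant on each class. Suppose that $u_l=Aw_l$, $l=1,\dots,d$, are independent complex vectors with $A^Tw_l=\sum_{l'}M_{ll'}u_{l'}$. The vectors $z_j=(x_j^Tu_l)_{l\le d}$ then satisfy $z_{\sigma(j)}=Mz_j$ and agree within each class.

This linear system has $d$ free parameters for each class and $\dim\ker(M^\ell-\mathrm{Id})$ for each cycle of length $\ell$. Lemma 1(a) gives

$$dD-\sum_{\text{cycles}}\dim\ker(M^\ell-\mathrm{Id})\le\tau, \tag{6}$$

where $\tau$ is the transcendence degree of the field generated by $M$ and the $u_l$.

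If $\operatorname{Im}A\ne\operatorname{Im}A^T$, there is $w$ with $A^Tw=0$ and $Aw\ne0$. Scale $Aw$ to have a coordinate equal to 1. Then (6), with $d=1$ and $M=0$, gives $D\le s-1$.

Otherwise the common image $E$ is supported on at most $s$ coordinates, and $\Phi(Aw)=A^Tw$ defines an automorphism $\Phi\ne\mathrm{Id}$ of $E$. Its determinant is 1, because the restrictions of $A$ and $A^T$ to $E$ are adjoint. At least one of four cases occurs.

1. *Some eigenvalue is not a root of unity.* A normalized eigenvector gives $d=1$ and $\tau\le s$. No cycle contributes to (6), so $D\le s$.

2. *Some eigenvalue is a root of unity of order at least 3.* Now $\tau\le s-1$, and at most $D/3$ cycles contribute. So $D\le3(s-1)/2$.

3. *All eigenvalues are $\pm1$ and $\Phi$ is diagonalizable.* Then $\Phi=-\mathrm{Id}$ on a plane. A basis in reduced echelon form gives $d=2$ and $\tau\le2s-4$. Only even cycles contribute, and they contribute at most $D$ in total. So $D\le2s-4$.

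4. *All eigenvalues are $\pm1$ and $\Phi$ is not diagonalizable.* Take a Jordan chain $u_1,u_2$ with $u_1$ an eigenvector. Rescale the chain and subtract a multiple of $u_1$ from $u_2$ so that some coordinate is 1 in $u_1$ and 0 in $u_2$. Then $\tau\le2s-2$, and each cycle contributes at most 1. A cycle of length one has $(A-A^T)x_j=0$. As $A-A^T$ has rank at least 2, there are at most $s-2$ such cycles, and hence at most $(D+s-2)/2$ cycles in all. So $D\le(5s-6)/3$.

All these bounds are at most $2s$, and all are less than $2s-3$ when $s\ge4$. □

**Proof of Theorem 1** Take $C_0=\max(2/c,2)$. Let $n\ge J+s$, and suppose that $f_{G,n}=f_{G',n}$. A nonzero $\mu_\gamma$ has at most $2J\le2n\le cn^2/s^3$ atoms. By Theorem 2, $\mu_\gamma=t\mu_A$ for an admissible $A\ne A^T$. Transposing $A$ if necessary, we may take $t>0$. Its negative atoms belong to $G'$, so $n-D\le J$.

If $s\ge4$ and $n\ge J+2s-3$, this contradicts Lemma 2. That proves sufficiency in (ii). Necessity is contained in Theorem 3(ii).

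For sufficiency in (i), note that $D\ge s$, so $\operatorname{Im}A=\operatorname{Im}A^T$ by Lemma 2. The negative atoms include $A^Tx_k$ for at least $n-2s\ge s$ rows $k$, so they span $\operatorname{Im}A^T$. Every positive atom of $\mu_\gamma$ therefore lies in the span of the coefficient vectors of $G'$. Any atom of $G$ that is not a positive atom of some $\mu_\gamma$ is an atom of $G'$. So the active set of $G$ is contained in that of $G'$, and by symmetry they are equal.

For necessity in (i), let $n\le J+s-1$, and choose two different sets of $s$ coordinates. By Cramer's rule and (C2), there are vectors $a,b$ with exactly these supports such that $x_j^Ta=x_j^Tb=1$ for $j\le\min(n,s)$. (If $n<s$, first append generic rows.) For $A=ab^T$, each mixture in (3) has at most $\max(1,n-s+1)\le J$ atoms. Their active sets are the supports of $a$ and $b$. □

The remaining lemmas count coincidences among cell values for sets of any size. Lemma 3 is a truncated form of the edge-isoperimetric inequality for lattices, which Alon et al. (2025) used to count unit distances in generic norms. Lemma 4 combines it with the heavy and light children of Sleator and Tarjan (1983) and a standard dyadic stopping argument.

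**Lemma 3** *Let $w_1,\dots,w_n$ be real numbers that are linearly independent over $\mathbb Q$, and let $\rho\ge2$ be a power of two. For a finite set $\Lambda\subset\mathbb R$, put $k_i=\#\{h\in\Lambda:h+w_i\in\Lambda\}$. Then*

$$\sum_i\min(k_i,\rho)\le|\Lambda|(1+\log\rho).$$

*Proof* Choose $\mathbb Q$-linear maps $\phi_i:\mathbb R\to\mathbb Q$ with $\phi_i(w_l)=1$ if $l=i$ and $0$ otherwise. If a set contains a pair with difference $w_i$, split it at a threshold of $\phi_i$ that separates the pair. Among pairs with differences $w_1,\dots,w_n$, only those with difference $w_i$ are separated, and the separated pairs are disjoint. Repeat until no pair remains.

The sum in question is at most the sum of $\min(\rho,\text{size of the smaller part})$ over all splits. A point lies in a smaller part of size less than $\rho$ at most $\log\rho$ times. At most $|\Lambda|/\rho$ splits have both parts of size at least $\rho$. □

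A *tree* on a finite set $\Omega$ has root $\Omega$, and each internal node is a subset partitioned by its two or more children. Its *entropy* is

$$H=\sum_{u\in\Omega}\log\frac{|\Omega|}{|\text{leaf containing }u|}=\sum_{\text{internal }V}\ \sum_{u\in V}\log\frac{|V|}{|\text{child of }V\text{ containing }u|}. \tag{7}$$

For two points in different leaves, the *splitting node* is the smallest node containing both.

**Lemma 4** *Let two trees on $\Omega$ have entropies $H_1,H_2$ and real labels $h(V)$ on their internal nodes. Let $w_1,\dots,w_n$ be as in Lemma 3. Let $M_1,\dots,M_n$ be matchings on $\Omega$ such that each pair in $M_i$ has splitting nodes $V_1,V_2$ in the two trees, with $h(V_1)-h(V_2)=w_i$. Then*

$$\sum_i|M_i|\le384(H_1+H_2).$$

*Proof* Let $V^\circ$ be $V$ with one largest child removed. Let $t(V)$ be the least integer $t\ge0$ with $|V|/|V^\circ|\le2^{2^t}$. For $u\in V^\circ$, the last ratio in (7) is at least $\max(2,|V|/|V^\circ|)$. Summing over both trees gives

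$$\sum_V2^{t(V)}|V^\circ|\le2(H_1+H_2). \tag{8}$$

Assign to each matched pair a type $(t,a)$, where $t=\min\{t(V_1),t(V_2)\}$ and $a\in\{1,2\}$ is an index attaining the minimum. Fix a type, put $\rho=2^{2^t}$, and let $m_i$ count the pairs of this type in $M_i$. Identify $\Omega$ with an interval of $\mathbb Z$ so that the nodes of tree $a$ are intervals.

For real $h$, let $U(h)$ be the union of the sets $V^\circ$ over nodes of either tree with label $h$ and $t(V)\ge t$. Let $W(h)$ be the union of the finite intervals $Q\subset\mathbb Z$ with $|Q\cap U(h)|\ge|Q|/(3\rho)$. A minimal subcover covers each point at most twice, so $|W(h)|\le6\rho|U(h)|$. With $\Lambda(z)=\{h:z\in W(h)\}$, we obtain

$$\sum_{z\in\mathbb Z}|\Lambda(z)|\le6\rho\sum_{t(V)\ge t}|V^\circ|. \tag{9}$$

For a pair $e$ of the fixed type, let $V_e$ be its splitting node in tree $a$ and $V_e'$ the other splitting node. Choose endpoints $v_e\in V_e^\circ$ and $u_e\in(V_e')^\circ$, possibly equal. Let $B_{ih}$ be the set of points $u_e$ with $e\in M_i$ and $h(V_e)=h$. For these pairs, $h'=h(V_e')$ is the fixed number $h-w_i$ if $a=1$, and $h+w_i$ if $a=2$. For each $i$, the sets $B_{ih}$ are disjoint and have total size $m_i$.

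Let $\mathcal D_{ih}$ be the family of maximal dyadic intervals $Q$ with $|Q\cap B_{ih}|\ge|Q|/\rho$. These intervals are disjoint and cover $B_{ih}$. By maximality, $|Q\cap B_{ih}|<2|Q|/\rho$.

Each $Q\in\mathcal D_{ih}$ lies in $W(h')$, because $B_{ih}\subset U(h')$. It also lies in $W(h)$. Indeed, suppose first that some $u_e\in Q\cap B_{ih}$ has $|V_e|\ge|Q|$. Then $Q\cup V_e$ is an interval of length at most $2|V_e|$ containing at least $|V_e|/\rho$ points of $U(h)$. Otherwise the corresponding points $v_e\in U(h)$, which are distinct and number at least $|Q|/\rho$, all lie in the interval of length $3|Q|$ centered on $Q$.

Let $k_i(z)$ be the number of labels $h$ for which $\mathcal D_{ih}$ covers $z$. We have shown that $\Lambda(z)$ contains at least $k_i(z)$ pairs with difference $w_i$, and that $\sum_zk_i(z)\ge\rho m_i/2$.

Dyadic intervals are nested or disjoint. The members of the families $\mathcal D_{ih}$ that lie inside a given interval $Q$ have total length at most $\rho\sum_h|Q\cap B_{ih}|\le\rho|Q|$. Hence $\sum_zk_i(z)^2\le2\rho\sum_zk_i(z)$. Since $\min(k,\rho)\ge k-k^2/(4\rho)$,

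$$\sum_z\min(k_i(z),\rho)\ge\rho m_i/4.$$

Sum over $i$, apply Lemma 3 to each $\Lambda(z)$, and use (9) and $1+\log\rho\le2^{t+1}$. The result is

$$\sum_im_i\le48\cdot2^t\sum_{t(V)\ge t}|V^\circ|.$$

Summing over the types and using (8) completes the proof. □

**Lemma 5** *Assume (C2). Let $S$ be a set of $N$ vectors that are $s$-sparse. Let $M_1,\dots,M_n$ be matchings on $S$ such that $x_i^Tu=x_i^Tv$ for $\{u,v\}\in M_i$. Then*

$$\sum_i|M_i|\le1536\,sN\log N.$$

*Proof* We use the fact that a real-valued valuation extends to any finitely generated field extension (Engler and Prestel 2005). For a map $b$ on a finite set $\Omega$, put

$$H(b)=\sum_u\log\frac{|\Omega|}{|b^{-1}(b(u))|}.$$

Suppose that $b$ takes values in $K^d$, where $K$ is a valued field. Define the valuation of a vector to be the least valuation of a coordinate. Build a tree from the root $\Omega$ as follows. A node $V$ on which $b$ is not constant receives the label

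$$h(V)=\min_{u,v\in V}\operatorname{val}(b(u)-b(v)).$$

Its children are the classes of the equivalence relation $\operatorname{val}(b(u)-b(v))>h(V)$. The valuation of a nonzero difference is then the label of the splitting node.

Choose $u_V\in V$ and a scalar $c_V$ of valuation $h(V)$. For $u\in V$, let $b_V(u)$ be the residue of $(b(u)-b(u_V))/c_V$. The level sets of $b_V$ are the children of $V$, so (7) gives

$$\sum_VH(b_V)=H(b). \tag{10}$$

We claim the following over any field $K$ of characteristic zero. Let $y_1,\dots,y_n\in K^d$ have algebraically independent entries, and let $b:\Omega\to K^d$. Suppose that each pair $\{u,v\}$ in the matching $M_i$ has $\Delta=b(u)-b(v)\ne0$ and $y_i^T\Delta=0$. Then

$$\sum_i|M_i|\le768(d-1)H(b). \tag{11}$$

For $d=1$ there are no such pairs. For $d>1$, we may assume that $K$ is finitely generated. Let a prime denote the first $d-1$ coordinates. Choose a valuation that is trivial on $\mathbb Q(y_1',\dots,y_n')$ and for which the numbers $w_i=\operatorname{val}(y_{id})$ are linearly independent over $\mathbb Q$. It exists by extending a monomial valuation. Every matched pair has $\Delta'\ne0$, and there are two kinds of pairs.

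If $\operatorname{val}(y_i'^T\Delta')=\operatorname{val}(\Delta')$, then $\operatorname{val}(\Delta')-\operatorname{val}(\Delta_d)=w_i$. Lemma 4, applied to the trees of $b'$ and $b_d$, bounds the number of these pairs by $768H(b)$.

Otherwise, let $V$ be the splitting node in the tree of $b'$. The nonzero vector $b'_V(u)-b'_V(v)$ is orthogonal to the residue of $y_i'$. These residues have algebraically independent entries, so the induction hypothesis applies at each node. By (10), there are at most $768(d-2)H(b)$ pairs of this kind. This proves (11).

If $p\le2s$, the lemma follows from (11) with $b$ the identity map. If $p>2s$, choose an invertible rational Vandermonde matrix $\Gamma$ whose first $2s$ rows form a matrix $\Gamma_0$ with every $2s$ columns independent. The vectors $y_i=\Gamma^{-T}x_i$ have algebraically independent entries. Choose a valuation that is trivial on the field generated by their first $2s$ coordinates and positive on their other coordinates.

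Form the tree of the identity map $b$ on $S$. For a pair in $M_i$ with splitting node $V$, the vector $\bar\Delta=b_V(u)-b_V(v)$ is nonzero and $2s$-sparse, so $\Gamma_0\bar\Delta\ne0$. Reducing $y_i^T\Gamma(u-v)/c_V=0$ shows that $\Gamma_0\bar\Delta$ is orthogonal to the residue of the first $2s$ coordinates of $y_i$. Apply (11) to each $\Gamma_0b_V$, and use (10) with $H(b)=N\log N$. □

**Lemma 6** *Assume (C2). For a set $S$ of $N$ nonzero $s$-sparse vectors,*

$$nN-\#\{x_i^Tu:i\in[n],\,u\in S\}\le4N(N+768\,s\log2N).$$

*Proof* Choose a maximal collection of disjoint pairs of cells with equal values. The left side is at most twice the number of pairs. Lemma 5 bounds the pairs within a row by $1536sN\log N$. It suffices to show that at most $2N(s+N)$ pairs join different rows.

Let $T\subset S$ be nonempty, and choose a basis $u_1,\dots,u_d\in T$ of its span. The field generated by $T$ has transcendence degree at most $d(s+N)$, since it is generated by the basis and the coefficients of the other vectors in that basis.

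Suppose that every $u_l$ has more than $2(s+N)$ cells paired with cells of $T\times[n]$ in other rows. In either the natural or the reversed order of the rows, more than $d(s+N)$ of these cells have their partner in an earlier row. The resulting equations in the numbers $x_i^Tu_l$ are triangular, and hence independent. This contradicts Lemma 1(a).

So every nonempty $T$ has an element involved in at most $2(s+N)$ such pairs. Removing elements one at a time gives the bound. □

**Proof of Theorem 4** The upper bound is immediate. For the lower bound, let $\mu$ be a signed measure on at most $2J$ nonzero $s$-sparse vectors, and put $\kappa=4(2J+768s\log4J)$. Give the cell $(u,i)$ the weight $|\mu(u)|$. For a value $z$, let $a_z$ be the sum and $b_z$ the maximum of the weights of its cells. Then $|\Pi\mu(z)|\ge a_z-2(a_z-b_z)$.

Put $S_t=\{u:|\mu(u)|>t\}$. By Lemma 6,

$$\sum_z(a_z-b_z)=\int_0^\infty\big(n|S_t|-\#\{x_i^Tu:i\in[n],\,u\in S_t\}\big)\,dt\le\kappa\|\mu\|.$$

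Hence $\|\Pi\mu\|\ge(n-2\kappa)\|\mu\|$.

A nonzero $s$-sparse vector has fewer than $s$ cells of value zero, so $|\Pi\mu(0)|\le s\|\mu\|$. If an atom at the origin is also allowed, the bound therefore holds with $n-2\kappa-2s$ in place of $n-2\kappa$. Apply it to each $\mu_\gamma$, sum over $\gamma$, and choose $C_1$ with $2\kappa+2s\le C_1(J+s\log2J)$. □

**Proof of Theorem 3** Part (i) follows from (C1) and Theorem 4. In (ii), all coefficient vectors will be supported on the first $s$ coordinates, and all components will have the same dispersion.

Let $n\le J+2s-4$, and put $k=\min(s-2,\lfloor n/2\rfloor)$, so that $n-2k\le J$. Choose independent vectors $a,b$ orthogonal to $x_{2l-1}+x_{2l}$ for $l\le k$, and let $A=ab^T-ba^T$. The terms of $\mu_A$ with $j\le2k$ cancel. If $\mu_A\ne0$, its normalized positive and negative parts are distinct models with at most $J$ atoms and the same marginal density.

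If $\mu_A=0$, the list $(Ax_j)$ is invariant under a change of sign. So is the list $(x_j^Tu)$ for any nonzero $u\in\operatorname{Im}A$. The one-component models with coefficients $u$ and $-u$ then have the same marginal density.

For the other bound we use the classical cube construction (Lorentz 1949; Dym et al. 2025). Let $k=\lfloor\log2J\rfloor$ and $n\le(s-1)k$. Divide the rows into $k$ groups of size at most $s-1$, and choose $u_l\ne0$ orthogonal to the $l$th group. The convolution of the measures $\delta_0-\delta_{u_l}$ has zero projection along every $x_i$. It is nonzero, since its Fourier transform is a product of nonzero entire functions. Its positive and negative parts have equal mass and at most $2^{k-1}\le J$ atoms each. □
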